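# AN ARROW–BARANKIN–BLACKWELL THEOREM IN THE DECISION SPACE FOR LINEAR FRACTIONAL VECTOR OPTIMIZATION ON COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems with $m\ge 2$ linear fractional criteria, a closed convex pointed and solid ordering cone $K$, and a compact convex constraint set $\Delta$ of dimension at least two. We find all pairs $(K,\Delta)$ such that, for every choice of the criteria, the properly efficient solutions are dense in the efficient solution set and this set is pathwise connected. This happens if and only if $K$ is an orthant and $\Delta$ is locally polyhedral at every non-extreme point. If $\Delta$ is semialgebraic or, more generally, definable in an o-minimal structure, the same condition characterizes density alone. An example shows that this last statement fails for general $\Delta$. For an orthant and any compact convex $\Delta$, the limits of properly efficient solutions form a continuum in each efficient level set, and every continuum in a Euclidean space can occur.

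**Keywords.** Arrow–Barankin–Blackwell theorem; Linear fractional function; Monotone variational inequality; Pathwise connectedness; Proper efficiency.

## 1. Introduction

The theorem of Arrow, Barankin, and Blackwell [1] says that each minimal point of a compact convex set in $\mathbb R^m$ is a limit of points that minimize linear functions with positive coefficients. It was extended to general ordering cones by Hartley [2] and to nonconvex sets by Henig [3]. Infinite-dimensional versions are discussed in [4]. These density theorems concern the *outcome space*: each efficient value is a limit of properly efficient values. They do not say that each efficient *solution* is a limit of properly efficient solutions. The latter statement is the one needed to study or approximate the solution set by scalarization.

For *linear fractional vector optimization problems* (LFVOPs) with the cone $\mathbb R^m_+$ on a polytope, Choo [5] proved that all efficient solutions are proper. In the same setting, Choo and Atkins [6] showed that the weakly efficient solution set is pathwise connected. Connectedness of the efficient solution set was obtained by Yen and Phuong [7] and, for a wider class of problems, by Benoist [8].

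Huong and Yen [9] introduced LFVOPs with general ordering cones and closed convex constraint sets. For a compact constraint set, and for the cone $\mathbb R^m_+$ or affine criteria, they proved that the solutions with strictly positive multipliers form a connected set. The density of this set in the efficient solution set was left open [9, Remark 4.3]. They also proposed a study of Benson's proper efficiency [10] for the new class. These two problems are linked, because the set in question is the Benson properly efficient solution set (Lemma 2.1).

We call a closed convex set *segmentally polyhedral* if it coincides with a polyhedron near each of its non-extreme points. Our main results, all for a compact convex constraint set $\Delta$, are as follows.

- Let $m\ge2$ and $\dim\Delta\ge2$. Density and pathwise connectedness of the efficient solution set hold together for all linear fractional criteria if and only if $K$ is an orthant and $\Delta$ is segmentally polyhedral. For definable $\Delta$, this condition is equivalent to density alone (Theorem 4.3).

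- Let $K=\mathbb R^m_+$ or let the criteria be affine. If $\Delta$ is segmentally polyhedral, each efficient solution can be reached along a path of properly efficient solutions. The properly efficient, efficient, and weakly efficient solution sets are then pathwise connected (Theorem 3.2).

- Under the same assumption on $K$ or the criteria, but for arbitrary $\Delta$, the closure of the properly efficient solution set meets each efficient level set in a continuum. No further restriction on this intersection holds (Theorem 3.1 and Example 3.1).

For instance, density always holds for the cone $\mathbb R^m_+$ on a polytope intersected with finitely many ellipsoids. It fails for two suitable criteria on a circular cylinder.

The closest earlier tool for passing from outcomes to decisions is openness. Akemann, Shell, and Weaver [11] characterized the compact convex sets on which all linear maps are open onto their images. On such sets, density lifts to the decision space for affine criteria. This route is closed for LFVOPs, since $(x_1,x_1/x_2)$ is not open onto its image even on $[0,1]\times[1,2]$.

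We use instead the monotone variational inequalities of [7, 9] and a characterization of polyhedral cones going back to Mirkil [12] and Klee [13]. Semialgebraic methods were applied to vector variational inequalities in [14]. Here the constraint set need not be semialgebraic, and the main technical point (Lemma 3.2) is that monotonicity makes up for this.

Section 2 collects the tools. Section 3 proves the positive results. Section 4 proves the converse statements and gives examples. Open questions are listed in Section 5.

## 2. Preliminaries

We write $\operatorname{cl}A$, $\operatorname{ri}A$, and $\operatorname{conv}A$ for the closure, relative interior, and convex hull of $A$, and put $\operatorname{cone}A=\{ta: t\ge0,\ a\in A\}$. The open and closed balls are $B(x,\rho)$ and $\bar B(x,\rho)$. The positive dual of a cone $C$ is $C^*$. An *orthant* is a cone $\{y:\sigma_iy_i\ge0\ \forall i\}$ with $\sigma_i=\pm1$. A *continuum* is a nonempty compact connected set.

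Let $\Delta\subset\mathbb R^n$ be nonempty, compact, and convex. Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior. By *linear fractional criteria on $\Delta$* we mean a map $f=(f_1,\dots,f_m)$ with
$$f_i(x)=\frac{a_i^Tx+\alpha_i}{d_i(x)},\qquad d_i(x)=b_i^Tx+\beta_i>0\quad(x\in\Delta).$$
The criteria are *affine* if all $d_i\equiv1$. We study the problem
$$\min{}_K\{f(x):x\in\Delta\}.\tag{2.1}$$

**Definition 2.1.** A point $x\in\Delta$ is *efficient* if $(f(\Delta)-f(x))\cap(-K)=\{0\}$, and *weakly efficient* if $f(\Delta)-f(x)$ does not meet $-\operatorname{int}K$. It is *properly efficient* in the sense of Benson if
$$\operatorname{cl}\operatorname{cone}\big(f(\Delta)+K-f(x)\big)\cap(-K)=\{0\}.$$
The corresponding solution sets are denoted by $E$, $E^w$, and $P$.

For $K=\mathbb R^m_+$, this is Geoffrion's proper efficiency [10]. If a closed cone $A$ meets $-K$ only at $0$, then $A+K$ is closed and has the same property. Hence $x\in P$ if and only if
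$$\operatorname{cl}\operatorname{cone}\big(f(\Delta)-f(x)\big)\cap(-K)=\{0\}.\tag{2.2}$$

The *fiber* $G(x)=\{y\in\Delta:f(y)=f(x)\}$ is compact and convex. It lies in $E$ (resp., in $P$) as soon as one of its points does.

Let $M_x$ be the matrix with rows $d_i(x)a_i^T-(a_i^Tx+\alpha_i)b_i^T$. The increment formula [9, Lemma 2.1] reads
$$f(y)-f(x)=D_x(y)M_x(y-x),\qquad D_x(y):=\operatorname{diag}\Big(\frac1{d_i(x)d_i(y)}\Big).\tag{2.3}$$
Put $F_\xi(x)=M_x^T\xi$. This map is affine in $x$ and linear in $\xi$. It is monotone, since $\langle F_\xi(y)-F_\xi(x),y-x\rangle=0$.

The variational inequality $\mathrm{VI}(F,C)$ asks for $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. Let $S(\xi)$ be the solution set of $\mathrm{VI}(F_\xi,\Delta)$. The positive results will use the assumption of [9]:

**(H)** *Either $K=\mathbb R^m_+$ or the criteria are affine.*

Under (H), the following facts hold for every compact convex constraint set; see [9, Section 3, Theorem 4.3, and the proof of Theorem 4.2].

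- On $K^*\setminus\{0\}$, the map $S$ has nonempty compact convex values and a closed graph.
- One has $E^w=S(K^*\setminus\{0\})$.
- The set $S(\operatorname{int}K^*)$, called $E_0$ or $E_1$ in [9], is connected.

**Definition 2.2.** A point $x$ of a closed convex set $C$ is *polyhedral* if the cone $T_C(x):=\operatorname{cone}(C-x)$ is polyhedral. The set $C$ is *segmentally polyhedral* if all its non-extreme points are polyhedral.

If $T_C(x)$ is generated by $y^1-x,\dots,y^k-x$ with $y^j\in C$, then
$$\operatorname{conv}\{x,y^1,\dots,y^k\}\subset C\subset x+T_C(x),$$
and the two outer sets coincide near $x$. So $x$ is polyhedral exactly when $C$ coincides with a polyhedron near $x$. If all points of a compact convex set are polyhedral, its extreme points cannot accumulate, and it is a polytope.

Polyhedra, strictly convex sets, and closed convex sets in the plane are segmentally polyhedral. So are finite intersections of segmentally polyhedral sets, because $T_{C\cap C'}(x)=T_C(x)\cap T_{C'}(x)$. We abbreviate $T_\Delta(x)$ to $T(x)$.

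**Lemma 2.1.** *Assume* (H).

(a) *One has $P=S(\operatorname{int}K^*)$.*

(b) *Every efficient solution that is a polyhedral point of $\Delta$ belongs to $P$.*

*Proof.* Fix $x\in\Delta$ and put $A=\operatorname{cl}(M_xT(x))$. The matrices $D_x(y)$, $y\in\Delta$, form a compact set of positive diagonal matrices. Under (H), they and their inverses map $K$ into itself. By (2.3) and a passage to subsequences, (2.2) is therefore equivalent to
$$A\cap(-K)=\{0\}.\tag{2.4}$$
Separating the closed convex cone $A$ strongly from a compact convex base of $-K$, we see that (2.4) holds if and only if some $\xi\in\operatorname{int}K^*$ is nonnegative on $A$. This means $x\in S(\xi)$, which proves (a).

If $x\in E$, then (2.3) gives $M_xT(x)\cap(-K)=\{0\}$. If $x$ is also polyhedral, then $M_xT(x)$ is closed, and (2.4) follows. □

The next lemma is a form of the theorem of Mirkil [12] and Klee [13] on planar projections of cones. We prove it in the form needed here, where the cone may fail to be closed.

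**Lemma 2.2.** *If a convex cone $T\subset\mathbb R^n$ is not polyhedral, then there are linear functions $u,v$ such that $v\ge0$ on $T$, $u\le0$ on $T\cap\ker v$, and no constant $M$ satisfies $u\le Mv$ on $T$.*

*Proof.* Suppose that no such pair exists. Identify linear functions with vectors and put $C=T^*$. Then
$$C+\mathbb Rv=(T\cap v^\perp)^*\qquad(v\in C).\tag{2.5}$$
The inclusion $\subset$ is obvious. The reverse inclusion is our assumption, applied to $u=-g$ with $g\in(T\cap v^\perp)^*$. In particular, $C+\mathbb Rv$ is closed for every $v\in C$.

We claim that any closed convex cone $C$ with this last property is polyhedral. Let $L$ be its lineality space, and use induction on $\dim C-\dim L$. The case $C=L$ is trivial.

For $v\in C\setminus L$, the closed cone $C'=C+\mathbb Rv=T_C(v)$ has the same span as $C$ and a larger lineality space. It inherits the property, since for $c\in C$ and $t\in\mathbb R$,
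$$C'+\mathbb R(c+tv)=C+\mathbb Rc+\mathbb Rv=C+\mathbb R(c+v).$$
So $C'$ is polyhedral, that is, $v$ is a polyhedral point of $C$. A compact base of $C\cap L^\perp$ is thus polyhedral at all its points, and is a polytope. The claim follows.

Hence $\operatorname{cl}T=C^*$ is polyhedral. Taking duals in (2.5) gives $\operatorname{cl}(T\cap v^\perp)=(\operatorname{cl}T)\cap v^\perp$ for all $v\in C$. Every face of $\operatorname{cl}T$ has this form, so $T$ contains the relative interior of every face. Therefore $T=\operatorname{cl}T$ is polyhedral, a contradiction. □

Finally, we recall some facts on semialgebraic sets [15].

- Sets described by first-order formulas in semialgebraic data are semialgebraic.
- A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
- A bounded semialgebraic function of one variable has one-sided limits.
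- *Curve selection:* if $A$ is semialgebraic and $p\in\operatorname{cl}A$, then there is a path $\gamma$ with $\gamma([0,1))\subset A$ and $\gamma(1)=p$.

The same facts hold for *definable* sets, that is, sets definable in an o-minimal expansion of the real field.

## 3. Density and Pathwise Connectedness

We first localize problem (2.1) around an efficient fiber without creating new properly efficient solutions.

**Lemma 3.1.** *Assume* (H) *and let $x\in E$. There are polyhedra $\Pi_1\supset\Pi_2\supset\cdots$ such that, for every $k$:*

(a) *$G(x)\subset\operatorname{int}\Pi_k$, and every point of $\Delta\cap\Pi_k$ is within distance $1/k$ of $G(x)$;*

(b) *$P\cap\Pi_k$ is the properly efficient solution set of $f$ on $\Delta\cap\Pi_k$.*

*Proof.* If $K=\mathbb R^m_+$, consider the affine functions
$$\ell(y)=a_i^Ty+\alpha_i-(f_i(x)+\varepsilon)d_i(y)\qquad(1\le i\le m,\ \varepsilon>0),$$
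and associate with $\ell$ the unit vector $\eta=e_i$. Otherwise $f$ is affine, and we consider
$$\ell(y)=\langle\eta,f(y)-f(x)\rangle-\varepsilon\qquad(\eta\in K^*,\ \varepsilon>0).$$
In both cases $\ell<0$ on $G(x)$. Moreover, $\nabla\ell$ is a positive multiple of $F_\eta(y)$ at any $y\in\Delta$ with $\ell(y)=0$.

A point $y\in\Delta$ satisfying all the inequalities $\ell(y)\le0$ has $f(y)-f(x)\in-K$, so it lies in $G(x)$. By compactness, finitely many of these inequalities define a polyhedron $\Pi_k$ satisfying (a). We may take the polyhedra nested.

Let $y$ be properly efficient on $\Delta\cap\Pi_k$. By Lemma 2.1, it minimizes the linear function $\langle F_\xi(y),\cdot\rangle$ on this set for some $\xi\in\operatorname{int}K^*$. The inequalities $\ell_j\le0$ defining $\Pi_k$ are strict at $x$. By the Kuhn–Tucker theorem [16, Theorems 28.2 and 28.3], $y$ minimizes
$$\langle F_\xi(y),\cdot\rangle+\sum_j\lambda_j\ell_j$$
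on $\Delta$ for some $\lambda_j\ge0$ with $\lambda_j\ell_j(y)=0$. Hence $y\in S(\xi+\sum_j\lambda_j'\eta^j)$ with suitable $\lambda_j'\ge0$. This multiplier lies in $\operatorname{int}K^*$, so $y\in P$. The reverse inclusion in (b) is immediate from the definition. □

**Theorem 3.1.** ***(Limits of Properly Efficient Solutions in a Fiber)*** *Assume* (H). *For every $x\in E$, the set $G(x)\cap\operatorname{cl}P$ is a continuum. In particular, $x\in\operatorname{cl}P$ if $G(x)=\{x\}$.*

*Proof.* By Lemmas 3.1(b) and 2.1(a), each set $P\cap\Pi_k$ is nonempty and connected. The closures of these sets form a decreasing sequence of continua, whose intersection is a continuum. By Lemma 3.1(a), this intersection is $G(x)\cap\operatorname{cl}P$. □

**Remark 3.1.** Since $P$ and the fibers are connected, Theorem 3.1 implies that $E$ is connected under (H), whether or not $P$ is dense. This consequence is known; see [8] for $K=\mathbb R^m_+$ and compare [17] for affine criteria.

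**Example 3.1.** *Every continuum can occur in Theorem 3.1.* Let $C\subset G\subset\mathbb R^k$, where $C$ is a continuum and $G$ is compact and convex. By concatenating finer and finer closed chains in $C$, choose a sequence $(c^j)$ in $C$ with cluster set $C$ and $\|c^{j+1}-c^j\|\to0$. In coordinates $(u,v,c)$, put
$$z^j=(1/j,\,1/j^2,\,c^j),\qquad \Delta=\operatorname{conv}\big((\{(0,0)\}\times G)\cup\{z^j:j\ge1\}\big).$$
Take $f=(v,-u)$ and $K=\mathbb R^2_+$.

The minimizers of $v-(\frac1j+\frac1{j+1})u$ on $\Delta$ form the segment $[z^j,z^{j+1}]$. These segments lie in $P$, and they dominate all other points with $u>0$. The fiber $\{(0,0)\}\times G$ is efficient, but it is not proper because $jf(z^j)\to(0,-1)$. So $P$ is the union of the segments, and $\operatorname{cl}P$ meets this fiber in $\{(0,0)\}\times C$.

The oscillation seen in Example 3.1 cannot occur on a segmentally polyhedral set, however irregular the set is at its extreme points.

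**Lemma 3.2.** *Assume* (H) *and let $\Delta$ be segmentally polyhedral. For $\xi^0,\xi^1\in K^*\setminus\{0\}$ and $t\in[0,1]$, put $S_t=S((1-t)\xi^0+t\xi^1)$. Then the map $t\mapsto S_t$ has one-sided limits in the Hausdorff metric at every point, and $\bigcup_tS_t$ is pathwise connected.*

*Proof.* Write $F^t$ for the operator $F_{(1-t)\xi^0+t\xi^1}$. We treat $t\downarrow\bar t$; the other side is symmetric. Let $A$ and $A_0$ be the upper and lower Kuratowski limits of $S_t$. By compactness, it suffices to show $A\subset A_0$. This is clear if $A$ is a singleton.

Otherwise, let $p,q\in A$ be distinct and let $z$ be an interior point of $[p,q]$. We prove that $z\in A_0$. Since $A_0$ is closed, this will give $p\in A_0$.

The point $z$ is polyhedral. Fix any $\rho>0$ so small that $\Delta$ coincides with $z+T(z)$ on $B(z,2\rho)$, and put $C=\Delta\cap\bar B(z,\rho)$. A point of $C$ belongs to $S_t$ if and only if it solves $\mathrm{VI}(F^t,z+T(z))$. Hence
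$$\Sigma:=\{t\in[0,1]:S_t\cap C\ne\emptyset\}$$
is semialgebraic. Choose a semialgebraic selection $w(t)$ of the solutions of $\mathrm{VI}(F^t,C)$, and let $w=\lim_{t\downarrow\bar t}w(t)$.

We claim that there are $t_k\downarrow\bar t$ and $y^k\in\Delta\cap B(z,\rho)$ such that, with $w^k=w(t_k)$,
$$\langle F^{t_k}(w^k),y^k-w^k\rangle\le0.\tag{3.1}$$
If $w=z$, take $y^k=w^k$. Suppose that $w\neq z$. Then $\langle w-z,z-w\rangle<0$, so one of $p,q$, say $p$, satisfies $\langle w-z,p-w\rangle<0$. Choose $t_k\downarrow\bar t$ and $x^k\in S_{t_k}$ with $x^k\to p$. For large $k$ we have $\langle w^k-z,x^k-w^k\rangle<0$. Therefore the segment $[w^k,x^k]$ contains a point $y^k\in B(z,\rho)$. Monotonicity gives
$$\langle F^{t_k}(w^k),x^k-w^k\rangle\le\langle F^{t_k}(x^k),x^k-w^k\rangle\le0,$$
and (3.1) follows.

For $y\in\Delta$ and small $\theta>0$, the point $(1-\theta)y^k+\theta y$ lies in $C$. By the choice of $w^k$ and by (3.1),
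$$0\le\langle F^{t_k}(w^k),(1-\theta)y^k+\theta y-w^k\rangle\le\theta\langle F^{t_k}(w^k),y-w^k\rangle.$$
Thus $w^k\in S_{t_k}$ and $t_k\in\Sigma$. Being semialgebraic, $\Sigma$ contains an interval $(\bar t,\bar t+\delta)$. As $\rho$ can be arbitrarily small, $z\in A_0$. This proves the first assertion.

Let $s(t)$ be the element of least norm in $S_t$. The one-sided limits of $S_t$ are convex, so $s$ has one-sided limits $s(t\pm)$. They belong to $S_t$ because the graph of $S$ is closed. Put $s(0-)=s(0)$ and $s(1+)=s(1)$.

The function $s$ has at most countably many discontinuities. Insert an interval of length $2^{-j}$ at the $j$-th one, say $\tau_j$. On this interval, run through the broken line $s(\tau_j-),\,s(\tau_j),\,s(\tau_j+)$, which lies in the convex set $S_{\tau_j}$. As $t\downarrow\bar t$, all three points $s(t-),s(t),s(t+)$ tend to $s(\bar t+)$, and the analogous statement holds from the left. So the resulting path is continuous. It lies in $\bigcup_tS_t$ and meets each of the convex sets $S_t$. □

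**Theorem 3.2.** ***(Density and Pathwise Connectedness)*** *Assume* (H) *and let $\Delta$ be segmentally polyhedral. Then:*

(a) *every $x\in E\setminus P$ is an extreme point of $\Delta$, and $G(x)=\{x\}$;*

(b) *for every $x\in E$ there is a path $\gamma:[0,1]\to E$ with $\gamma([0,1))\subset P$ and $\gamma(1)=x$, so that $P$ is dense in $E$;*

(c) *the sets $P$, $E$, and $E^w$ are pathwise connected.*

*Proof.* If $x\in E$ is non-extreme or $G(x)\neq\{x\}$, then $G(x)$ contains a non-extreme point of $\Delta$. This point is polyhedral, so $G(x)\subset P$ by Lemma 2.1(b). This proves (a).

The sets $\operatorname{int}K^*$ and $K^*\setminus\{0\}$ are convex. By Lemma 3.2, their images $P$ and $E^w$ under $S$ are pathwise connected.

To prove (b), we may assume that $x\notin P$, so that $G(x)=\{x\}$. Take the polyhedra of Lemma 3.1. Each set $\Delta\cap\Pi_k$ is segmentally polyhedral. By what has just been proved, $P\cap\Pi_k$ is nonempty and pathwise connected. Choose $x^k\in P\cap\Pi_k$, and join $x^k$ to $x^{k+1}$ within $P\cap\Pi_k\subset\bar B(x,1/k)$. Concatenating these paths gives $\gamma$.

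Finally, (b) and the pathwise connectedness of $P$ imply that of $E$. □

**Remark 3.2.** Compactness matters for proper efficiency. On an unbounded polyhedron, all efficient solutions of an LFVOP may be improper [18].

## 4. Characterization of the Ordering Cones and Constraint Sets

We now show that the assumptions on $\Delta$ and $K$ are both necessary. For $\Delta$, the idea is to compare a linear problem with a fractional perturbation that has the same improper fiber.

**Theorem 4.1.** ***(Necessity of the Condition on the Constraint Set)*** *Let $K=\mathbb R^m_+$ with $m\ge2$, and suppose that $\Delta$ is not segmentally polyhedral. Then there are affine functions $u,v$ such that $G=\{x\in\Delta:u(x)=v(x)=0\}$ has more than one point and the following holds. For an affine function $d$ that is positive on $\Delta$, let $E(d)$ and $P(d)$ be the solution sets for the criteria*
$$f^d=(v/d,\,-u,\,0,\dots,0).$$

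(a) *One has $G\subset E(d)\setminus P(d)$ for every $d$.*

(b) *Suppose that some path $\gamma:[0,1]\to E(1)$ has $\gamma(1)\in G$ and $\gamma(t)\notin G$ for $t<1$. Then $P(d)$ is not dense in $E(d)$ for suitable $d$ arbitrarily close to $1$.*

*Proof.* Let $\bar x$ be a non-extreme point that is not polyhedral. Apply Lemma 2.2 to $T(\bar x)$. We obtain affine functions $u,v$ vanishing at $\bar x$ and points $y^k\in\Delta$ such that
$$v\ge0\ \text{on }\Delta,\qquad u\le0\ \text{on }\Delta\cap\{v=0\},\qquad u(y^k)>kv(y^k).\tag{4.1}$$
On a segment in $\Delta$ having $\bar x$ as an interior point, (4.1) forces first $v$ and then $u$ to vanish. So $G$ has more than one point.

(a) We have $f^d=0$ on $G$. If $y\in\Delta$ and $f^d(y)\le0$, then $y\in G$ by (4.1). Thus $G\subset E(d)$. Since
$$f^d(y^k)/u(y^k)\to(0,-1,0,\dots,0),$$
condition (2.2) fails on $G$.

(b) We first note that
$$u(x)>0\quad\text{and}\quad v(x)>0\qquad\text{for all }x\in E(d)\setminus G.\tag{4.2}$$
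Indeed, $u(x)\le0$ would give $f^d(x)\ge0$, and then $f^d(x)=0$ by efficiency. The inequality for $v$ follows from (4.1).

Put $p=\gamma(1)$ and choose $q\in G\setminus\{p\}$. Take an affine function $d$, positive on $\Delta$ and as close to $1$ as desired, with $d(q)<d(p)$. Suppose that points $x^k\in P(d)$ converge to $q$. By (a) and (4.2), $u(x^k)>0$, and $u(x^k)\to0$.

The function $u\circ\gamma$ is continuous, positive on $[0,1)$, and zero at $1$. So, for large $k$, there are $t_k\to1$ such that $z^k=\gamma(t_k)$ satisfies $u(z^k)=u(x^k)$. Efficiency of $z^k$ for $f^1$ and of $x^k$ for $f^d$ gives
$$0<v(z^k)\le v(x^k),\qquad\frac{v(x^k)}{d(x^k)}\le\frac{v(z^k)}{d(z^k)}.$$
Hence $d(z^k)\le d(x^k)$. In the limit $d(p)\le d(q)$, a contradiction. Thus $q\in E(d)\setminus\operatorname{cl}P(d)$. □

**Theorem 4.2.** ***(Necessity of the Condition on the Cone)*** *Suppose that $K$ is not an orthant and $\dim\Delta\ge2$. Then there are linear fractional criteria on $\Delta$ for which $E$ meets $\operatorname{ri}\Delta$ but $P$ does not. In particular, $P$ is not dense in $E$.*

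*Proof.* Suppose for a moment that $K$ is invariant under multiplication of any one coordinate by any positive number. By closedness, $y\in K$ then implies $y_ie_i\in K$ for all $i$. Since $K$ is pointed and solid, it would be an orthant.

So, for some $i$, multiplying the $i$-th coordinate by a positive number takes some $y\in K$ outside $K$. We may assume that $y\in\operatorname{int}K$. An intermediate factor takes $y$ to a boundary point $w$ of $K$.

Put $e=w_ie_i$, which is nonzero. The vectors $w$ and $e$ are linearly independent, since otherwise $w$ would be a positive multiple of $y$. We have $y=w+\sigma s_0e$ for some $s_0>0$ and $\sigma=\pm1$. As $w\notin\operatorname{int}K$, convexity gives
$$w-\sigma se\notin K\qquad(s>0).\tag{4.3}$$

Choose affine functions $u,t_0$ whose linear parts are independent on the affine hull of $\Delta$, and such that $G:=\Delta\cap\{u=0\}$ meets $\operatorname{ri}\Delta$. Let $\mu=\min_Gt_0$. By [16, Theorem 28.2], there is $\nu\in\mathbb R$ with $t_0-\mu+\nu u\ge0$ on $\Delta$. For $\varepsilon>0$, put
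$$t=\varepsilon\big(t_0-\mu+(\nu-1)u\big),\qquad d=1+\sigma t.$$
Then $\min_Gt=0$, and $t>0$ on $\Delta\cap\{u<0\}$. Since $w\notin-K$, we can take $\varepsilon$ so small that, on $\Delta$, we have $d>0$ and $w-\sigma(t/d)e\notin-K$. Define
$$f(x)=u(x)\Big(w-\sigma\frac{t(x)}{d(x)}\,e\Big).$$
These criteria are linear fractional: $f_i=w_iu/d$, and $f_j=w_ju$ for $j\ne i$.

We have $f=0$ on $G$. At a point with $u<0$, relation (4.3) shows that $f\notin-K$. At a point with $u>0$, the same follows from the choice of $\varepsilon$. Hence $G\subset E$.

Now approach a point of $G$ where $t=0$ by points $x^k\in\Delta$ with $u(x^k)<0$. Then $f(x^k)/|u(x^k)|\to-w$. So $G\cap P=\emptyset$.

Finally, let $x\in\operatorname{ri}\Delta$ with $u(x)\ne0$. The map $(u,t):\operatorname{ri}\Delta\to\mathbb R^2$ is open, and the map
$$(u,t)\mapsto\big(u,\ ut/(1+\sigma t)\big)$$
has Jacobian determinant $u/(1+\sigma t)^2\neq0$. Hence $f(\Delta)$ contains a neighborhood of $f(x)$ in the plane spanned by $w$ and $e$. In particular, it contains $f(x)-\delta w$ for small $\delta>0$, so $x\notin E$. Thus $E\cap\operatorname{ri}\Delta=G\cap\operatorname{ri}\Delta$. This set is nonempty and does not meet $P$. □

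**Theorem 4.3.** ***(Characterization of the Pairs $(K,\Delta)$)*** *Let $m\ge2$, let $K\subset\mathbb R^m$ be a closed convex pointed and solid cone, and let $\Delta$ be a compact convex set with $\dim\Delta\ge2$. The following are equivalent:*

(a) *$K$ is an orthant and $\Delta$ is segmentally polyhedral.*

(b) *For all linear fractional criteria on $\Delta$, each $x\in E$ is the endpoint $\gamma(1)$ of a path with $\gamma([0,1))\subset P$.*

(c) *For all linear fractional criteria on $\Delta$, the set $P$ is dense in $E$ and $E$ is pathwise connected.*

(d) *For all linear fractional criteria on $\Delta$, the set $E\setminus P$ consists of extreme points of $\Delta$.*

*If $\Delta$ is definable, in particular if it is semialgebraic, they are also equivalent to:*

(e) *For all linear fractional criteria on $\Delta$, the set $P$ is dense in $E$.*

*Proof.* Changing the signs of some criteria turns any orthant into $\mathbb R^m_+$. So (a) implies (b)–(e) by Theorem 3.2. If $K$ is not an orthant, Theorem 4.2 refutes (b)–(e).

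It remains to treat the case where $K=\mathbb R^m_+$ and $\Delta$ is not segmentally polyhedral. We use the notation of Theorem 4.1. The convex set $G$ contains non-extreme points of $\Delta$, so Theorem 4.1(a) refutes (d).

Each of (b), (c), and (e) asserts density for all criteria. To reach a contradiction, it suffices to obtain from each of them the path required in Theorem 4.1(b).

Under (b), take a path in $P(1)$ leading to a point of $G$. Under (c), join a point of the nonempty set $P(1)$ to $G$ within $E(1)$, and stop at the first point of $G$. Under (e), with $\Delta$ definable, the set $E(1)\setminus G$ is definable. It contains $P(1)$, so its closure meets $G$, and curve selection gives the path. □

**Example 4.1.** Let $K=\mathbb R^2_+$ and
$$\Delta=\{x\in\mathbb R^3:x_1^2+x_2^2\le1,\ 0\le x_3\le1\},\qquad f(x)=\Big(\frac{1+x_2}{1+x_3},\,-x_1\Big).$$
The segment $\{(0,-1)\}\times[0,1]$ lies in $E\setminus P$. Every other efficient solution has $1+x_2>0$, and hence $x_3=1$. So only the top point of the segment belongs to $\operatorname{cl}P$.

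The denominator is essential here. On this cylinder, $P$ is dense in $E$ for all affine criteria and all cones $K$. Indeed, by Theorem 3.1 and Lemma 2.1(b), a failure would require a fiber with more than one point in the lateral surface. Such a fiber is a vertical segment. Then $f$ does not depend on $x_3$, and Theorem 3.2 applies to the disc.

**Example 4.2.** If a compact convex set $C$ is not a polytope, it has a non-polyhedral point. Hence $C\times[0,1]$ is not segmentally polyhedral.

Neither is the set of positive semidefinite $k\times k$ matrices of trace one, for $k\ge3$. At the non-extreme point $\operatorname{diag}(\frac12,\frac12,0,\dots,0)$, the direction
$$e_1e_3^T+e_3e_1^T+\varepsilon(e_3e_3^T-e_1e_1^T)$$
is feasible for $\varepsilon>0$ but not for $\varepsilon=0$. By Theorem 4.3, density fails on this set for some pair of linear fractional criteria with the cone $\mathbb R^2_+$.

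The last example shows that, without definability, (e) does not imply (a). Thus pathwise connectedness cannot be deleted from (c).

**Example 4.3.** In coordinates $(u,v,t)$, let $p=(0,0,0)$, $q=(0,0,1)$, and $z^j=(u_j,u_j^2,t_j)$. Here $u_j=1/j!$, and $t_j$ is $0$ for even $j$ and $1$ for odd $j$. Put
$$\Delta=\operatorname{conv}\{p,q,z^1,z^2,\dots\}.$$
At a point of the face $[p,q]$, the cone of feasible directions projects onto the non-closed cone
$$C=\{0\}\cup\{(u,v):0<v\le u\}.$$
So $\Delta$ is not segmentally polyhedral. We show that, nevertheless, *$P$ is dense in $E$ for all linear fractional criteria with $K=\mathbb R^m_+$.*

*Step 1: every non-extreme point $x\notin[p,q]$ is polyhedral.* Let $A_0,A_1\subset\mathbb R^2$ be the sections of $\Delta$ at $t=0$ and $t=1$. Each is polyhedral at all its points except the origin.

If $x$ lies in one of these sections, then $T(x)$ contains a horizontal line. Modulo this line the other section is a compact interval, so $T(x)$ is finitely generated.

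Otherwise, $x=(1-t)(y^0,0)+t(y^1,1)$ with $0<t<1$ and $y^i\in A_i$ not both zero. With $T_i=T_{A_i}(y^i)$,
$$T(x)=\big((T_0+T_1)\times\{0\}\big)+\mathbb R(y^1-y^0,1).$$
This cone is polyhedral if both $y^i$ are nonzero. If, say, $y^0=0$, then $\operatorname{cl}T_0=T_0\cup\mathbb R_+(1,0)$. The cone $T_1$ contains $-y^1$, whose coordinates are both negative, so $(1,0)\in T_0+T_1$. Hence $T_0+T_1=\operatorname{cl}T_0+T_1$ is again polyhedral.

*Step 2: reduction to two criteria.* By Theorem 3.1, Lemma 2.1(b), and Step 1, it suffices to treat the case where $[p,q]$ is an improper efficient fiber. After subtracting constants,
$$f_i=(\lambda_iu+\mu_iv)/d_i.$$
Efficiency and the failure of (2.4) imply $\lambda\in-\mathbb R^m_+\setminus\{0\}$, since $(1,0)$ spans the only ray of $\operatorname{cl}C$ missing from $C$. Efficiency also gives $\lambda+s\mu\notin-\mathbb R^m_+$ for small $s>0$. So some index has $\lambda_i=0<\mu_i$. After renumbering and positive scaling, we may assume that
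$$f_1=v/d_1,\qquad f_2=-\tilde u/d_2,\qquad\tilde u=u-cv\quad(c\in\mathbb R).$$

*Step 3: $z^j\in\operatorname{cl}P$ for large $j$.* Choose $\kappa$ such that $d_i(y)/d_i(z)\le\kappa$ and $|\tilde u|\le\kappa u$ on $\Delta$. For large $j$ we have $\tilde u(z^j)\ge u_j/2$. The affine function
$$\ell(y)=d_1(y)\big(f_1(y)-f_1(z^j)\big)+u_j\sqrt j\;d_2(y)\big(f_2(y)-f_2(z^j)\big)$$
vanishes at $z^j$. At $p$, $q$, and $z^i$ with $i>j$,
$$\ell\ge u_j^2\Big(-\kappa+\sqrt j\Big(\frac1{2\kappa}-\frac{\kappa}{j+1}\Big)\Big).$$
At $z^i$ with $i<j$, we have $u_j\le u_i/j$, and so
$$\ell\ge u_i^2\Big(1-\frac{\kappa}{j^2}-\frac{\kappa}{\sqrt j}\Big).$$
For large $j$, it follows that $\ell>0$ on $\Delta\setminus\{z^j\}$. Thus $z^j$ is efficient and $G(z^j)=\{z^j\}$, which gives $z^j\in\operatorname{cl}P$.

Consequently $p,q\in\operatorname{cl}P$. By Theorem 3.1, the set $[p,q]\cap\operatorname{cl}P$ is connected, so it equals $[p,q]$.

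## 5. Conclusions and Topics for Further Investigations

For compact convex constraint sets of dimension at least two and for $m\ge2$ criteria, we have found all pairs $(K,\Delta)$ for which density of the properly efficient solutions and pathwise connectedness of the efficient solution set hold for all linear fractional criteria. For definable constraint sets, the same pairs are characterized by density alone. The following questions are not settled here.

**Question 1.** *Let $K=\mathbb R^m_+$. Is there an intrinsic description of all compact convex sets, definable or not, that satisfy condition* (e) *of Theorem 4.3?*

**Question 2.** *Which compact convex sets have the density property for all affine criteria?* Segmental polyhedrality is sufficient, but Example 4.1 shows that it is not necessary.

**Question 3.** *Under the assumptions of Theorem 3.2, are $E$ and $E^w$ contractible?*

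**Question 4.** *For $K=\mathbb R^m_+$ and an arbitrary compact convex set, is $P$ dense in $E$ for almost all linear fractional criteria?*
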